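# The weakest strict constraint qualification over all multiplier tests is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cone-Continuity Property is the weakest constraint qualification under which the AKKT condition implies KKT. Stronger sequential optimality conditions have since led to weaker qualifications. We ask where this process ends. We admit every necessary condition that drives the gradient of the Lagrangian to zero and imposes an arbitrary asymptotic requirement on constraint values and multipliers. For continuously differentiable semialgebraic constraints, the property that some such condition implies KKT for all objectives is undecidable, and is not even recursively enumerable. If only smooth penalty methods are admitted, the corresponding property is undecidable for linear and quadratic constraints: on a family of systems indexed by graphs, it is equivalent to contractibility of the clique complex. The systems used in both proofs satisfy Abadie's constraint qualification.

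**Keywords:** Constrained optimization, Sequential optimality conditions, Strict constraint qualifications, Penalty methods, Undecidability.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$. Write $q=m+p$, $c=(h,g)$, $D=\{0\}^m\times\mathbb R^p_-$, $\Omega=c^{-1}(D)$ and $L(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$. A point $x^*\in\Omega$ is KKT if $-\nabla f(x^*)\in K(x^*)$. Here $K(x^*)$ is the convex cone generated by the vectors $\pm\nabla h_i(x^*)$ and the gradients of the active inequalities.

Numerical methods usually guarantee only a sequential optimality condition, such as Approximate KKT (AKKT) [2]. Andreani, Martínez, Ramos and Silva [5] studied the *strict* constraint qualifications, those under which AKKT implies KKT. They proposed strictness as the meaning of a qualification being associated with algorithms, and they identified the Cone-Continuity Property (CCP) as the weakest strict one.

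That answer depends on the choice of AKKT. The conditions AGP [11], CAKKT [7] and PAKKT [1] lead to weaker qualifications [6, 1]. The best possible qualification for the safeguarded augmented Lagrangian method was found in [3]. For constraints with locally Lipschitz derivatives, the error bound property is the weakest one that keeps the multipliers of that method bounded [4]. Each of these results fixes a condition or a method in advance.

What is the weakest qualification when the condition itself may be chosen? We formulate this question as follows.

**Definition 1.1.** Fix $m$ and $p$. A *multiplier test*, or simply a *test*, is any set $\mathcal S$ of sequences in $\mathbb R^q\times\mathbb R^q$ that is closed under deletion of finitely many initial terms. A point $x^*\in\Omega$ *passes* $\mathcal S$ if there are $x^k\to x^*$ and $\lambda^k\in\mathbb R^q$ such that

$$\nabla_xL(x^k,\lambda^k)\to0\qquad\text{and}\qquad \{(c(x^k),\lambda^k)\}\in\mathcal S. \tag{1.2}$$

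The test is *valid* if it is passed by every local minimizer of every problem (1.1) with these $m,p$, in any number of variables. For given constraints, it is *strict at* $x^*$ if, for every objective, passing it at $x^*$ implies KKT.

No continuity, convexity or computability is required of $\mathcal S$. The conditions AKKT, CAKKT and PAKKT are given by valid tests. So are the condition of [3] and AGP in its multiplier form [2].

**Definition 1.2.** A *smooth penalty scheme* is a sequence of $C^1$ functions $\varphi_k:\mathbb R^q\to[0,\infty)$ that tends to $0$ uniformly on compact subsets of $D$ and to $\infty$ uniformly on compact subsets of $\mathbb R^q\setminus D$. Its test consists of all sequences $\{(y^k,\nabla\varphi_{j_k}(y^k))\}$ with $j_k\to\infty$.

Passing this test means being a feasible limit of approximate stationary points of the subproblems "Minimize $f+\varphi_k\circ c$".

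**Definition 1.3.** The *General Strict Qualification* (GSQ) holds at $x^*\in\Omega$ if some valid test is strict at $x^*$. The *Penalty Strict Qualification* (PSQ) holds if the test of some smooth penalty scheme is strict at $x^*$.

Thus GSQ is the disjunction of the strict qualifications of all valid tests. PSQ is the weakest assumption under which some smooth penalty method has a KKT guarantee at $x^*$.

One would like formulas for these properties, similar to the one that defines CCP. Conditions such as LICQ, MFCQ, CCP, the error bound property, and those of Abadie and Guignard are first-order statements over the reals. For semialgebraic data they are therefore decidable, by Tarski's theorem [17]. We prove that no such formula exists for either GSQ or PSQ.

- **All tests.** For $C^1$ semialgebraic constraints, GSQ is not recursively enumerable. Even an infinite computable list of decidable strict qualifications misses a system on which some valid test implies KKT (Theorem 3.1 and Corollary 3.2).
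- **Smooth penalty methods.** For linear and quadratic constraints, PSQ is undecidable. We attach a system to each graph. If the graph has $\nu\ge6$ vertices and no clique of size $\nu-1$, then PSQ holds exactly when its clique complex is contractible (Theorem 4.1 and Corollary 4.3).

Several ingredients come from other work. Detecting integers with periodic functions and a polynomial tolerance is Richardson's idea [14]. The topological role of saddle points of complementarity problems is studied in [9], and their appearance as limits of regularization methods is discussed in [15]. Differential topology was applied to Lyapunov functions by Wilson [20]. For undecidability in variational problems, see the work of Nabutovsky and Weinberger described in [19].

Section 2 collects the tools. Sections 3 and 4 treat GSQ and PSQ. Section 5 compares them with other constraint qualifications, and Section 6 contains final remarks.

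## 2 Basic definitions and preliminary results

We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $U=\mathbb R^q\setminus D$. The closed Euclidean ball is denoted by $\mathbb B(x,\varepsilon)$. The letter $C$ denotes positive constants that may change from line to line. A semialgebraic system is given to an algorithm by first-order formulas with rational coefficients that define the graphs of its constraints.

We use the following published results.

- **(M)** No algorithm decides whether a polynomial with integer coefficients has an integer zero [12]. Since the polynomials with a zero can be enumerated, those without one cannot.
- **(N)** No algorithm decides whether a finite simplicial complex is contractible. This follows from Novikov's theorem; see [18, §10] and [16, Appendix].
- **(H)** Let $M$ be a compact smooth manifold of dimension at least $6$ whose boundary is the disjoint union of $M_0$ and $M_1$. If all three are simply connected and $H_*(M,M_0)=0$, then $M$ is diffeomorphic to $M_0\times[0,1]$ [13, Theorem 9.1].
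- **(Ł)** If $Q\ge0$ is $C^1$ and semialgebraic and $Q(\bar u)=0$, then $Q^\alpha\le C\|\nabla Q\|$ near $\bar u$ for some $\alpha\in(0,1)$ [10].

The first lemma is the usual penalization argument; cf. [2].

**Lemma 2.1.** *Let $\varphi_k\ge0$ be continuous functions with the convergence properties of Definition 1.2, and let $x^*$ be a local minimizer of (1.1). Then, for large $k$, the functions $f+\|\cdot-x^*\|^2+\varphi_k\circ c$ have unconstrained local minimizers $x^k\to x^*$. In particular, the test of a smooth penalty scheme is valid.*

*Proof.* Let $x^k$ minimize this function on a closed ball around $x^*$ in which $x^*$ is optimal for (1.1). Then

$$f(x^k)+\|x^k-x^*\|^2+\varphi_k(c(x^k))\le f(x^*)+o(1).$$

Every limit point $\bar x$ is therefore feasible and satisfies $f(\bar x)+\|\bar x-x^*\|^2\le f(x^*)$. Hence $x^k\to x^*$, and $x^k$ is eventually interior to the ball. Fermat's rule gives the last assertion. □

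The next lemma builds tests from functions of $x$ that can be read from the constraint values.

**Lemma 2.2.** *Let $B$ be a closed ball centered at $x^*\in\Omega$, and let $P_1,\dots,P_r:B\setminus\Omega\to(0,\infty)$. Call $i$ active at $x$ if $P_i(x)=\min_jP_j(x)$. Assume:*

1. *The function $P=\min_iP_i$, extended by zero to $B\cap\Omega$, is continuous on $B$.*
2. *Every point of $c(B)\setminus D$ has a neighborhood $O\subset U$ with $C^1$ functions $\psi_i$ on $O$ such that $P_i=\psi_i\circ c$ on $B\cap c^{-1}(O)$.*
3. *If $x^k\to x^*$, $x^k\notin\Omega$, $\rho_k\ge0$, $i_k$ is active at $x^k$, and $\rho_k\nabla P_{i_k}(x^k)\to v$, then $v\in K(x^*)$.*

*Then GSQ holds at $x^*$. If $r=1$, then PSQ holds.*

*Proof.* The set $c(B)\setminus D$ is closed in $U$. By assumption 2 and a partition of unity, there are positive $C^1$ functions $\psi_i$ on $U$ with $\psi_i\circ c=P_i$ on $B\setminus\Omega$.

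By assumption 1 and compactness, there is a continuous function $\varpi$ with $\varpi(0)=0$ and $P(x)<\varpi(\operatorname{dist}(c(x),D))$ on $B\setminus\Omega$. Choose a smooth $\zeta:U\to[0,1]$ that equals $1$ on $c(B)\setminus D$ and vanishes outside the open set

$$\{y\in U:\ \min_i\psi_i(y)<\varpi(\operatorname{dist}(y,D))\}.$$

Replace each $\psi_i$ by $\zeta\psi_i+(1-\zeta)\operatorname{dist}(\cdot,D)$, which is $C^1$ on $U$ because $D$ is convex. The identities $\psi_i\circ c=P_i$ persist. The function $\psi=\min_i\psi_i$, extended by zero to $D$, is now continuous on $\mathbb R^q$.

Let $\mathcal S$ consist of the sequences in which, for every $k$, either $\lambda^k=0$, or $y^k\in U$ and $\lambda^k$ is a nonnegative multiple of $\nabla\psi_i(y^k)$ for some $i$ with $\psi_i(y^k)=\psi(y^k)$. By the chain rule and assumption 3, $\mathcal S$ is strict at $x^*$.

To prove validity, apply Lemma 2.1 to an arbitrary problem, with

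$$\varphi_k=k\big((\psi-1/k)^+\big)^2.$$

If the minimizer $x^k$ is feasible, the penalty vanishes near it and we take $\lambda^k=0$. Otherwise, replace $\psi$ by a function $\psi_i\ge\psi$ that attains the minimum at the constraint value of $x^k$. The point $x^k$ remains a local minimizer, and Fermat's rule gives a multiplier of the required form.

If $r=1$, then $\{\varphi_k\}$ is a smooth penalty scheme whose test is contained in $\mathcal S$. □

## 3 General tests and Diophantine equations

**Theorem 3.1.** *From a polynomial $R\in\mathbb Z[a_1,\dots,a_\nu]$ of degree $d\ge1$, one can compute a system of $C^1$ semialgebraic inequalities with the following properties. The origin is feasible and satisfies Abadie's constraint qualification, and:*

*(a) If $R$ has an integer zero, there is a linear objective for which the origin is not KKT but passes every valid test.*

*(b) If $R$ has no integer zero, GSQ holds at the origin.*

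In the construction, lines parallel to one coordinate axis contain three infeasible zones, separated by feasible intervals. A suitable penalty must push to the right in the left zone and to the left in the right zone. If $R$ has no integer zero, the constraint values carry enough information to do so. If $R$ has one, the data of the three zones can be assembled into another problem, for which the origin is a true minimizer.

### 3.1 The constraints

Let $\kappa(u)=3u^2-2u^3$ on $[0,1]$, with $\kappa=0$ to the left and $\kappa=1$ to the right. Put

$$\chi(u)=1-\kappa(|u|-1),\qquad \operatorname{sat}(u)=\frac{u}{\sqrt{1+u^2}},\qquad \omega(v)=\kappa(1+v/9)+\kappa(v/9).$$

Thus $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. The function $\omega$ increases from $0$ to $2$, and $\omega(0)=1$. Its derivative vanishes exactly at $v=0$ and for $|v|\ge9$.

Define $\gamma(\tau)=(1-16\tau^2,\ 8\tau-16\tau^2)$ on $[0,1/4]$. Extend it so that adding $1/4$ to $\tau$ rotates $\gamma(\tau)$ counterclockwise by a right angle. This curve is $C^1$, has period $1$, and is semialgebraic on bounded intervals. Moreover, $\|\gamma\|^2\le2$ and $\det(\gamma,\gamma')\ge6$.

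Consequently, each $\xi\in\mathbb R^2\setminus\{0\}$ is a positive multiple of $\gamma(\tau)$ for a unique $\tau=:\arg\xi\in\mathbb R/\mathbb Z$, and $\arg$ is $C^1$. Where $\gamma_1>0$, the slope $\ell=\gamma_2/\gamma_1$ satisfies

$$\ell'\ge3(1+\ell^2). \tag{3.1}$$

Compute an integer $C_0\ge1$ such that $|R(a)-R(a')|\le C_0(1+\|a\|^2)^d\|a-a'\|_\infty$ whenever $\|a-a'\|_\infty\le1$. Set

$$\delta(a)=\frac1{12C_0(1+\|a\|^2)^d}.$$

Then

$$|R(a)|\le3\delta(a)\ \text{ and }\ \max_j\operatorname{dist}(a_j,\mathbb Z)\le3\delta(a)\quad\Longrightarrow\quad R\text{ has an integer zero}, \tag{3.2}$$

because $|R|\le1/2$ at the nearest integer point.

For a parameter $\theta=(a,\zeta,\zeta_0,\dots,\zeta_\nu)\in\mathbb R^{2\nu+2}$ and $u\in\mathbb R$, write

$$u_0=5\operatorname{sat}(\zeta),\qquad b_j=\operatorname{sat}(\zeta_j),\qquad v=u-u_0.$$

Define

$$\begin{aligned}
e&=\delta(a)b_0+\kappa(v/3-1)R(a),\\
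\tau_j&=(1-\chi(v/3))\,\delta(a)b_j+\chi(v/3)\big[b_j+\operatorname{sat}\big(a_j(\kappa(u)-\kappa(u_0))\big)\big],\quad 1\le j\le\nu,\\
H(u,\theta)&=\big(\gamma(\omega(v)),\ a,\ e,\ \gamma(\tau_1),\dots,\gamma(\tau_\nu)\big)\in\mathbb R^{3\nu+3}.
\end{aligned}$$

All arguments of $\gamma$ lie in $[-2,2]$, so $H$ is semialgebraic and $C^1$. It and its first derivatives are bounded by $C(1+\|\theta\|)^d$. For $|u|\ge14$ we have $\partial_uH=0$ and $(H_1,H_2)=(1,0)$.

The set where $H_1>0$ consists of the *left zone* $\omega<1/4$, the *middle zone* $|\omega-1|<1/4$, and the *right zone* $\omega>7/4$. Since $\kappa(1/3)>1/4$ and $\kappa(2/3)<3/4$, the following formulas hold on them.

| Zone | Location | $e$ | $\tau_j$ |
|---|---|---|---|
| Left | $v<-6$, so $\kappa(u)=0$ | $\delta(a)b_0$ | $\delta(a)b_j$ |
| Middle | $-3<v<3$ | $\delta(a)b_0$ | $b_j+\operatorname{sat}(a_j(\kappa(u)-\kappa(u_0)))$ |
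| Right | $v>6$, so $\kappa(u)=1$ | $\delta(a)b_0+R(a)$ | $\delta(a)b_j$ |

The variables of the system are $x=(t,z,\sigma,s)\in\mathbb R^3\times\mathbb R^{2\nu+2}$. Let $N=2d+5$. For $t>0$ put

$$u=z/t^N,\qquad \theta=s/(t+\sigma^2),\qquad \widehat H(x)=t^{2N}H(u,\theta), \tag{3.3}$$

and let $\widehat H=0$ for $t\le0$. On bounded sets, $\|\theta\|=O(t^{-1})$ and the derivatives of $\theta$ are $O(t^{-2})$. Hence $\widehat H=O(t^{2N-d})$ and $\nabla\widehat H=O(t^{N-d})$, so $\widehat H$ is $C^1$. The constraints are

$$-t\le0,\qquad \pm z-15(t^+)^N\le0,\qquad \widehat H_1\le0,\qquad \widehat H_i-t\le0\quad(i\ge2). \tag{3.4}$$

Near the origin the last group holds whenever $t\ge0$. There,

$$\Omega=\{t=z=0\}\cup\{t>0,\ H_1(u,\theta)\le0\}.$$

The cone $K(0)$ is generated by $-\mathbf e_t$ and $\pm\mathbf e_z$, where $\mathbf e_t,\mathbf e_z$ are coordinate vectors. The linearized cone is therefore $\{t\ge0,\ z=0\}$. A small point of this cone is feasible if $t=0$. If $t>0$, it becomes feasible on setting $z=t^N(u_0+9/2)=O(t^N)$, because $\omega(9/2)=3/2$. This proves Abadie's condition.

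### 3.2 Equations with an integer solution

*Proof of Theorem 3.1(a).* Take $f=-t$. Since $\mathbf e_t\notin K(0)$, the origin is not KKT.

Let $R(a^*)=0$ with $a^*\in\mathbb Z^\nu$. For $w=(\alpha,\beta_0,\dots,\beta_\nu)\in\mathbb R^{2\nu+1}$, put $a=a^*+\alpha$, $\tilde\tau_j=\beta_j+a_j\kappa(u)$, and

$$\widetilde H(u,w)=\big((1,0),\ a,\ \beta_0,\ \gamma(\tilde\tau_1),\dots,\gamma(\tilde\tau_\nu)\big).$$

Consider the auxiliary problem in the variables $(t,z,w)$ with objective $-t$ and constraints (3.4), where $\widehat H$ is replaced by $t^{2N}\widetilde H(z/t^N,w)$ for $t>0$. Its constraint map $\tilde c$ is $C^1$, and its feasible set is $\{t=z=0\}$. So the origin is a global minimizer.

We claim that for all $u$ and all small $w$ there is a parameter $\theta$, in a fixed bounded set, such that

$$H(u,\theta)=\widetilde H(u,w),\qquad \partial_uH=\partial_u\widetilde H,\qquad \partial_\theta H=(\partial_w\widetilde H)A\ \text{ with }\ \|A\|\le C. \tag{3.5}$$

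Use the same $a$, and choose the other parameters as follows.

- If $u\le-9/2$, take $u_0=9/2$ and $b_j=\beta_j/\delta(a)$ for $0\le j\le\nu$.
- If $|u|<9/2$, take $u_0=u$ and $b_0=\beta_0/\delta(a)$. For $j\ge1$, take $b_j\in[-1/2,1/2]$ congruent to $\tilde\tau_j$ modulo $1$.
- If $u\ge9/2$, take $u_0=-9/2$, $b_0=(\beta_0-R(a))/\delta(a)$, and $b_j=(\beta_j+\alpha_j)/\delta(a)$ for $j\ge1$.

For small $w$ all $|b_j|\le1/2$, because $R(a^*)=0$. Thus $\theta$ is bounded.

In every case $\omega(v)$ is an integer, $\omega'(v)=0$, $e=\beta_0$, $\partial_ue=0$, and $\partial_u\tau_j=a_j\kappa'(u)$. Also $\tau_j\equiv\tilde\tau_j$ modulo $1$; in the third case this uses $a_j^*\in\mathbb Z$. The first two identities in (3.5) follow.

For the third, the first two rows of $\partial_\theta H$ vanish because $\omega'(v)=0$. The remaining rows factor through $\partial_\theta(a,e,\tau)$, which is bounded. The matrix $\partial_w(a,\beta_0,\tilde\tau)$ is triangular with unit diagonal and has a uniformly bounded inverse. This proves the claim.

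Let $\mathcal S$ be any valid test. Applied to the auxiliary problem, whose Lagrangian we call $\widetilde L$, it gives $\tilde x^k=(t_k,z_k,w^k)\to0$ and $\lambda^k$ with

$$\varepsilon_k:=\|\nabla\widetilde L(\tilde x^k,\lambda^k)\|\to0,\qquad \{(\tilde c(\tilde x^k),\lambda^k)\}\in\mathcal S.$$

Delete initial terms so that (3.5) applies to every $w^k$.

If $t_k\le0$, set $x^k=(t_k,z_k,0,0)$. Then $c(x^k)=\tilde c(\tilde x^k)$ and $\|\nabla_xL(x^k,\lambda^k)\|=\varepsilon_k$.

If $t_k>0$, take $\theta^k$ from (3.5) for $u=z_k/t_k^N$ and $w=w^k$. Set

$$\sigma_k=(\varepsilon_k+1/k)^{1/4},\qquad x^k=\big(t_k,\ z_k,\ \sigma_k,\ (t_k+\sigma_k^2)\theta^k\big).$$

Again $c(x^k)=\tilde c(\tilde x^k)$. Regard $L$ as a function of $(t,z,\theta)$. By (3.5), its derivatives in $t$ and $z$ equal those of $\widetilde L$, and its derivative in $\theta$ is $O(\varepsilon_k)$. The derivatives of $\theta$ with respect to $x$ are $O(\sigma_k^{-2})$ at $x^k$. Hence

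$$\|\nabla_xL(x^k,\lambda^k)\|\le\varepsilon_k+C\varepsilon_k/\sigma_k^2\to0.$$

Since $x^k\to0$, the origin passes $\mathcal S$ for the system (3.4). □

### 3.3 Equations without integer solutions

*Proof of Theorem 3.1(b).* We construct two functions for Lemma 2.2.

*Step 1: separating the outer zones.* Denote the last $\nu$ pairs of coordinates of $H$ by $\xi_1,\dots,\xi_\nu$. Define

$$\Psi=2\chi\Big(\frac{e}{\delta(a)}\Big)\prod_{j=1}^\nu\chi\Big(\frac{\operatorname{dist}(\arg\xi_j-a_j\kappa(u),\mathbb Z)}{\delta(a)}\Big)-1.$$

Since $\delta\le1/12$, this is a $C^1$ function of $(u,H)$ wherever all $\xi_j\ne0$. It takes values in $[-1,1]$.

By the table, $\Psi=1$ on the left zone. If $\Psi>-1$ at a point of the right zone, the hypotheses of (3.2) would hold. Since $R$ has no integer zero, $\Psi=-1$ there.

From now on, the subscripts $u$ and $\theta$ denote derivatives after substituting $H=H(u,\theta)$. On the middle zone, $\chi(e/\delta(a))=1$. With $X_j=a_j(\kappa(u)-\kappa(u_0))$, we also have

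$$|\partial_u(\tau_j-a_j\kappa(u))|=|\operatorname{sat}'(X_j)-1|\,|a_j\kappa'(u)|\le C\|a\|^2|v|.$$

It follows that, on this zone,

$$|\Psi_u|\le C(1+\|a\|^2)^{d+1}|v|,\qquad \|\Psi_\theta\|\le C(1+\|\theta\|)^{2d+2}. \tag{3.6}$$

*Step 2: a monotone function.* Where $H_1>0$, set

$$\eta=\Psi+\Lambda(a)\frac{H_2}{H_1}+\frac12\operatorname{sat}(u),\qquad \Lambda(a)=C_1(1+\|a\|^2)^{d+1}.$$

Note that $H_2/H_1=\ell(\omega(v))$. On the middle zone, $\omega'(v)\ge4|v|/81$. By (3.1) and (3.6), we can fix $C_1\ge2$ so large that, on all three zones,

$$\eta_u\ge\tfrac12\Lambda\,\ell'(\omega)\,\omega'+\tfrac12\operatorname{sat}'(u)>0. \tag{3.7}$$

The slope $\ell(\omega)$ is nonnegative on the left zone and nonpositive on the right zone. Therefore

$$\eta>0\ \text{ on the left zone},\qquad \eta<0\ \text{ on the right zone}. \tag{3.8}$$

If $|\ell(\omega)|\ge1$, then $\omega$ is at distance at least $1/8$ from the integers, so $\omega'$ is bounded away from zero. By (3.1), this gives $|\ell(\omega)|\le C(1+\ell'(\omega)\omega')$ on all zones. Differentiating $\eta$ in $\theta$ and using (3.6) and (3.7), we obtain

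$$1+\|\eta_\theta\|\le C(1+\|\theta\|)^{2d+2}\,\eta_u\qquad\text{for } |u|\le16. \tag{3.9}$$

For $|u|>14$ we simply have $\eta=\frac12\operatorname{sat}(u)-\operatorname{sign}u$.

*Step 3: the penalties.* On a small ball $B$ around the origin, minus $\Omega$, define

$$P_\pm=A_\pm+W,\qquad W=\big((|z|-15(t^+)^N)^+\big)^2+(t^-)^2,$$

where $A_\pm=t^{2N}\exp(\mp\eta)$ for $t>0$ and $A_\pm=0$ for $t\le0$. Both functions are positive.

Their minimum tends to zero at $\Omega$. Near points with $t=z=0$, it is at most $(t^+)^{2N}+W$. Near a boundary point with $t>0$, we have $W=0$, and $|\eta|\to\infty$ because $H_1\downarrow0$.

The first three constraint values determine $t$ and $z$ linearly. For $t>0$, the remaining values then determine $H$. So $P_\pm$ are locally $C^1$ functions of $c(x)$ at infeasible points with $t>0$. Near an infeasible point with $t\le0$, they are $C^1$ functions of $(t,z)$ alone, since nearby points with $t>0$ have $|u|>14$. This verifies assumptions 1 and 2 of Lemma 2.2.

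*Step 4: their gradients.* Let $\nabla'$ be the gradient in $(t,\sigma,s)$. We show that, for $t>0$ and an active sign,

$$\|\nabla'P_\pm\|\le Ct\,|\partial_zP_\pm|. \tag{3.10}$$

We have $\partial_zA_\pm=\mp t^{-N}\eta_uA_\pm$. The derivative $\partial_zW$ is nonzero only for $|u|>15$. By (3.7) and (3.8), it then has the same sign as the active $\partial_zA_\pm$. Hence

$$|\partial_zP_\pm|=|\partial_zA_\pm|+|\partial_zW|.$$

Also $\|\nabla'W\|=15Nt^{N-1}|\partial_zW|$.

If $|u|\le16$, then (3.9), the estimates after (3.3), and $N=2d+5$ give

$$\|\nabla'A_\pm\|\le Ct^{-2d-4}\eta_uA_\pm=Ct\,|\partial_zA_\pm|.$$

If $|u|>16$, the explicit form of $\eta$ gives $\|\nabla'A_\pm\|\le Ct^{2N-1}$, while $|\partial_zW|\ge2t^N$. This proves (3.10).

By (3.10), limits of nonnegative multiples of active gradients, taken along $x^k\to0$ with $t_k>0$, lie in $\mathbb R\mathbf e_z\subset K(0)$. For $t\le0$, we have $\nabla P_\pm=(2t,2z,0,0)\in K(0)$. So assumption 3 holds, and Lemma 2.2 gives GSQ. □

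**Corollary 3.2.** *The $C^1$ semialgebraic systems that satisfy GSQ at the origin cannot be recognized by an algorithm, even one allowed to run forever on negative instances.*

*In particular, let $\mathrm{CQ}_1,\mathrm{CQ}_2,\dots$ be conditions with a computable list of decision procedures, each of which guarantees that some valid test is strict. Then some system (3.4) satisfies GSQ at the origin and violates every $\mathrm{CQ}_i$.*

*Proof.* By Theorem 3.1, such an algorithm would enumerate the nonconstant polynomials without integer zeros, contradicting (M). If the second assertion failed, checking the conditions one after another would be such an algorithm on the systems (3.4). □

## 4 Smooth penalty methods and contractibility

Let $G$ be a graph with vertices $1,\dots,\nu$. Its clique complex is the polyhedron

$$Z=\Big\{u\in\mathbb R^\nu:\ u\ge0,\ \sum_iu_i=1,\ u_iu_j=0\text{ for distinct nonadjacent }i,j\Big\}.$$

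In the variables $(t,z)\in\mathbb R\times\mathbb R^\nu$, consider the constraints

$$\sum_iz_i-t^2=0,\qquad z_iz_j=0\ \ (i\ne j\text{ nonadjacent}),\qquad -t\le0,\qquad -z\le0. \tag{4.1}$$

Here $\Omega=\{(t,t^2u):t\ge0,\ u\in Z\}$ and $K(0)=\{v:v_t\le0\}$. The tangent cone and the linearized cone at the origin both equal the ray generated by $\mathbf e_t$. So Abadie's condition holds for every graph.

**Theorem 4.1.** *(a) If $Z$ is not contractible, then for $f=-t$ the origin is not KKT but passes the test of every smooth penalty scheme.*

*(b) If $Z$ is contractible, $\nu\ge6$, and $G$ has no clique of size $\nu-1$, then PSQ holds at the origin.*

*Proof of (a).* The origin is not KKT because $\mathbf e_t\notin K(0)$. Suppose it fails the test of a scheme $\{\varphi_k\}$, and put $E_k=-t+\varphi_k\circ c$. Then there is $\varepsilon\in(0,1)$ such that $\|\nabla E_k\|\ge\varepsilon$ on $B=\mathbb B(0,\varepsilon)$ for all large $k$.

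Uniform approximation of $-\frac32\nabla E_k/\|\nabla E_k\|^2$ gives a smooth vector field $V_k$ with

$$\|V_k\|\le2/\varepsilon,\qquad \langle\nabla E_k,V_k\rangle\le-1\quad\text{on }B.$$

Let $a=\varepsilon^2/8$ and $\Omega_a=\Omega\cap\{t\le a\}\subset\mathbb B(0,\varepsilon/4)$. Topologically, $\Omega_a$ is a cone whose base $\{t=a\}$ is a copy of $Z$. For large $k$ we have $E_k\le a/2$ on $\Omega_a$, and $E_k\le-a/2$ on its base.

From $x\in\Omega_a$, follow $V_k$ until $E_k\le-a/2$ first holds, and call the resulting point $F_k(x)$. This takes time at most $a$. The path has length at most $\varepsilon/4$, so it stays inside $B$. Since $E_k$ decreases strictly along the flow, $F_k$ is continuous. It fixes the base.

At $F_k(x)$ we have $t\ge a/2$ and $\varphi_k\circ c\le t\le1$. Thus, as $k\to\infty$, the images of $F_k$ approach $\Omega\cap B\cap\{t\ge a/2\}$ uniformly. For large $k$, the map $(t,z)\mapsto z/t^2$ sends these images into a neighborhood of the polyhedron $Z$ that retracts onto $Z$.

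Composing these maps gives a continuous map $\Omega_a\to Z$ that is the identity on the base. Hence $Z$ is a retract of a cone and is contractible, a contradiction. □

For the converse we need a function without critical points outside $Z$.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1(b), there is a continuous $Q:\mathbb R^\nu\to[0,\infty)$ such that:*

1. *$Q$ vanishes exactly on $Z$, and outside $Z$ it is smooth with $\nabla Q\ne0$.*
2. *$Q\le C\|\nabla Q\|$ at the points outside $Z$ that are sufficiently near $Z$.*
3. *$Q(u)=A\|u\|^2+A'$ for large $\|u\|$, with $A>0$.*

*Proof.* The function

$$Q_0(u)=\Big(\sum_iu_i-1\Big)^2+\sum_i(u_i^-)^2+\sum_{i<j\text{ nonadjacent}}(u_iu_j)^2$$

is $C^1$, semialgebraic and coercive, with zero set $Z$. By (Ł) and compactness, $Q_0\le C\|\nabla Q_0\|$ on $O=\{0<Q_0<4\delta\}$ for some $\delta>0$.

Mollification with a partition of unity gives a smooth $Q_1$ on $O$ such that

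$$|Q_1-Q_0|\le\tfrac12Q_0,\qquad \|\nabla Q_1-\nabla Q_0\|\le\tfrac12\|\nabla Q_0\|.$$

In particular, $0<Q_1\le C\|\nabla Q_1\|$ on $O$. Set $Q_1=0$ on $Z$. Then $V=\{Q_1\le\delta\}$ is a compact smooth manifold with boundary, and the normalized gradient flow identifies $V\setminus Z$ with $\partial V\times(0,\delta]$.

This flow deforms $V$ into arbitrarily small neighborhoods of $Z$. A sufficiently small neighborhood deforms into $Z$ within $V$, because $Z$ is a polyhedron. Since $Z$ is contractible, so is $V$.

Let $B$ be a closed ball centered at $0$ that contains $V$ in its interior, and let $M=B\setminus\operatorname{int}V$. The clique hypothesis gives $\dim Z\le\nu-3$. By general position, paths and discs can be moved off $Z$, so $V\setminus Z$ and $B\setminus Z$ are simply connected. So are their deformation retracts $\partial V$ and $M$. Excision gives

$$H_*(M,\partial V)=H_*(B,V)=0.$$

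By (H), there is a smooth $\pi:M\to[0,1]$ without critical points, equal to $0$ on $\partial V$ and to $1$ on $\partial B$.

We adjust $\pi$ near the boundary. On a thin collar of $\partial V$, use $r=Q_1-\delta$ as a coordinate. There $\partial_r\pi>0$ and $\pi\ge\alpha r$ for some $\alpha>0$. Replace $\pi$ by $(1-\zeta(r))\alpha r+\zeta(r)\pi$, where $\zeta$ is smooth, nondecreasing, zero near $r=0$, and one near the end of the collar. The new derivative is

$$(1-\zeta)\alpha+\zeta\,\partial_r\pi+\zeta'(\pi-\alpha r)>0.$$

The same adjustment of $1-\pi$ near $\partial B$ makes $\pi$ an increasing affine function of $\|u\|^2$ there.

Finally, let $Q=\alpha Q_1$ on $V$ and $Q=\pi+\alpha\delta$ on $M$. Continue $Q$ outside $B$ by its affine formula in $\|u\|^2$. □

*Proof of Theorem 4.1(b).* The function of Lemma 4.2 satisfies

$$|4Q(u)-2\langle u,\nabla Q(u)\rangle|\le C\|\nabla Q(u)\|\qquad(u\notin Z). \tag{4.2}$$

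Near $Z$ this follows from property 2. At infinity the left side equals $4|A'|$. In between, it follows from property 1 and compactness.

Define $P(t,z)=t^4Q(z/t^2)$ for $t>0$, and $P(t,z)=A\|z\|^2+t^4$ for $t\le0$. Near a point $(0,z)$ with $z\ne0$,

$$P=A\|z\|^2+A'(t^+)^4+(t^-)^4.$$

Also $P\le C(t^4+\|z\|^2)$. Hence $P$ is continuous, vanishes exactly on $\Omega$, and is $C^1$ elsewhere. Since $-t$ and $-z$ are among the constraint values, assumptions 1 and 2 of Lemma 2.2 hold.

For $t>0$ and $u=z/t^2\notin Z$, inequality (4.2) gives

$$|\partial_tP|=t^3|4Q-2\langle u,\nabla Q\rangle|\le Ct\|\nabla_zP\|.$$

For $t\le0$ we have $\partial_tP\le0$. Every limit $v$ in assumption 3 therefore satisfies $v_t\le0$. Lemma 2.2 with $r=1$ gives PSQ. □

**Corollary 4.3.** *No algorithm decides PSQ at the origin for systems of linear and quadratic constraints with integer coefficients.*

*Proof.* The barycentric subdivision of a nonempty finite simplicial complex is the clique complex of its $1$-skeleton. Attach a path with five new vertices to one vertex of this graph. The homotopy type is unchanged, and the new graph has $\nu\ge6$ vertices and no clique of size $\nu-1$. By Theorem 4.1, its system satisfies PSQ exactly when the original complex is contractible. Now apply (N). □

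## 5 Relations with other constraint qualifications

We have

$$\text{CCP}\ \Longrightarrow\ \text{PSQ}\ \Longrightarrow\ \text{GSQ}\ \Longrightarrow\ \text{Guignard}.$$

The first implication holds because points passing the test of $\varphi_k=k\operatorname{dist}(\cdot,D)^2$ are AKKT. The second is Lemma 2.1. The third holds because GSQ is a constraint qualification, and Guignard's is the weakest one [8].

None of them can be reversed. CCP is decidable on the systems (4.1), whereas PSQ is not. By Theorem 3.1(a), even Abadie's condition does not imply GSQ. This extends the observation of [5], that Abadie's condition is not strict for AKKT, to all multiplier tests. The middle implication is covered by the next example.

**Example 5.1 (GSQ does not imply PSQ).** Let $G$ consist of two isolated vertices. By Theorem 4.1(a), PSQ fails for (4.1). The functions

$$P_i=\|z-t^2\mathbf e_i\|^2+(t^-)^4,\qquad i=1,2,$$

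have a minimum that vanishes exactly on $\Omega$, and they satisfy $\partial_tP_i\le2|t|\,\|\nabla_zP_i\|$. So GSQ holds by Lemma 2.2.

The test in Definition 1.3 may depend on the constraints. For tests closed under subsequences, this dependence cannot be removed.

**Example 5.2 (There is no best test closed under subsequences).** In $\mathbb R^2$, consider

$$-t\le0,\qquad \pm z-2t^2\le0,\qquad (t^+)^4\beta(z/t^2)\le0,$$

where the last function is zero for $t\le0$. Take $\beta$ to be $\beta_0=1$ or $\beta_\pm(u)=\kappa(|u\mp1|)$.

Both systems with $\beta_\pm$ satisfy PSQ at the origin, by Lemma 2.2 with $P=(z\mp t^2)^2+(t^-)^4$.

With $\beta_0$, the origin is the only feasible point. Hence every valid test accepts a sequence $(t_k,z_k)\to0$ for $f=-t$. Along a subsequence, either all $z_k\le0$ or all $z_k\ge0$. The constraint values and gradients there agree with those for $\beta_+$ or $\beta_-$, respectively. Since $\mathbf e_t\notin K(0)$, no valid test closed under subsequences is strict for both systems.

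## 6 Concluding remarks

For AKKT, the weakest strict constraint qualification has a simple geometric description [5]. Once the multiplier test may be chosen freely, no decidable description exists for $C^1$ semialgebraic constraints, and every computable list of decidable strict qualifications is incomplete. For smooth penalty methods, a topological obstruction already makes the question undecidable for quadratic constraints.

These results concern conditions of the form (1.2). They do not cover criteria that use second derivatives, the direction of $x^k-x^*$, or the Jacobian other than through $\nabla_xL$. The penalties constructed here depend on the given system and are not proposed as general-purpose solvers. The negative statements limit what approximate stationarity can guarantee; they do not say that a particular run must converge to the non-KKT point. Whether GSQ remains undecidable for polynomial constraints is not settled here.
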